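# Fairness-aware classification across heterogeneous private servers: minimax rates and the loss of transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated classification under differential privacy, a demographic parity constraint is known to add only a parametric term to the risk when all servers share one distribution. Posterior drift that preserves signal strength is known to be harmless when there is no constraint. We show that the two together change the minimax rate. We determine the new rate, up to logarithmic factors, for Hölder exponents at most one, arbitrary server sizes, unequal privacy budgets and fully interactive protocols.

Under posterior drift, the source servers stop helping once the fairness adjustment exceeds the target's own estimation error. If the sources also rank individuals as the target does, transfer is partly restored. A source with $N$ records is then worth $N\min\{1,(N-1)\mu\}$ records, where $\mu$ is the mass near the fair decision boundary, and the target pays a new calibration cost. In particular, locally private sources with one record each can be fully informative without the constraint and useless with it. The rates are attained by a purely private algorithm that adapts to the size of the fairness adjustment.

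## 1 Introduction

Institutions that train a classifier together seldom hold identically distributed data. They serve different populations and label cases in different ways. They may also have to protect their records through differential privacy (DP; Dwork et al., 2006), while the deployed classifier must treat sensitive groups equitably.

On the privacy side, Cai et al. (2024) study nonparametric regression under federated DP. Auddy et al. (2025) find minimax rates for federated private classification under the posterior drift model of Cai and Wei (2021), in which all servers agree on the Bayes decision boundary. When the sources carry as much signal as the target, these rates equal those for identical servers. Without privacy, Reeve et al. (2021) relate one source to the target through unknown transfer functions. Ng et al. (2026) study private mean estimation with contaminated servers.

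On the fairness side, the optimal classifier under demographic parity thresholds each group's regression function away from $1/2$, by an amount governed by a scalar $\tau^*$ (Zeng et al., 2024a). Minimax rates for one non-private sample are given by Zeng et al. (2024b) and Hou and Zhang (2024). Asiaee and Aryan (2026) study fairness under group-wise label shift.

Xue and Yu (2026) combine privacy and fairness for identically distributed servers. Their upper bound is the private classification rate plus a parametric cost of estimating $\tau^*$, and they ask what data heterogeneity does under fairness constraints. One might expect the same parametric cost to be added to the rate of Auddy et al. (2025). We show that this is false. Fairness moves the threshold away from the one level on which the servers agree. At any other level, differences in labelling are confounded with differences in population, as in Simpson's paradox.

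### 1.1 List of contributions

- Under posterior drift, we find the minimax fairness-aware excess risk for every bound on $|\tau^*|$. The rate moves continuously from the fully pooled rate to the target-only rate as the bound grows.

- Under order-preserving drift, we find the minimax rate in both the automatically fair and the fairness-impacted regimes. Fairness creates two new costs, each with a private and a non-private exponent. Sources lose part of their effective sample size, and the target must calibrate their labels.

- We propose Het-Fair, a purely private algorithm attaining these rates without knowing $\tau^*$. Its main step compares records within a server and is analysed as a contraction by a sub-stochastic matrix. Its fairness guarantee needs no assumption on the sources.

- Our lower bounds hold for all interactive $(\boldsymbol\epsilon,\boldsymbol\delta)$-private protocols with small $\boldsymbol\delta$. They use a construction in which covariate shift cancels the signal in every single source record exactly.

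**Notation.** Write $a\wedge b=\min\{a,b\}$. Distances on $[0,1]^d$ are in the sup-norm. Constants $c,C,\ldots$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\beta,\gamma,\Lambda$, and also on $\alpha$ in the lower bounds. Let $N_{\rm tot}$ be the total sample size and $\ell=\log(eN_{\rm tot})$. The symbol $\asymp_{\log}$ hides powers of $\ell$, and ${\rm Lap}(b)$ denotes Laplace noise of scale $b$.

## 2 Problem formulation

### 2.1 Setup and federated differential privacy

Server $s\in\{0,1,\ldots,S\}$ holds a dataset $\mathcal D_s$ of $N_s\ge1$ independent records $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$ with law $P_s$. Here $A$ is the sensitive feature and $Y$ is the label. The datasets are independent. Server $0$ is the *target* and the others are *sources*.

Let $\eta_{s,a}(x)=P_s(Y=1\mid X=x,A=a)$, and let $p_{s,a}$ be the density of the measure $P_s(X\in\cdot\,,A=a)$. For the target, write $\eta_a=\eta_{0,a}$ and $\pi_a=P_0(A=a)$.

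In a protocol, the servers publish finitely many messages in turn, possibly after a public random seed. Earlier messages determine who speaks next. Each message is a function of the speaker's data, its private seed and the earlier messages. The classifier is computed from the transcript $Z$.

**Definition 1** (Federated differential privacy, FDP). Let $\epsilon_s\in(0,1]$ and $\delta_s\ge0$. A protocol is $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP if
$$
\mathbb P(Z\in E\mid\mathcal D_s,\mathcal D_{-s})\le e^{\epsilon_s}\,\mathbb P(Z\in E\mid\mathcal D_s',\mathcal D_{-s})+\delta_s
$$
for every $s$, every event $E$, all data $\mathcal D_{-s}$ at the other servers, and all $\mathcal D_s,\mathcal D_s'$ differing in one record.

### 2.2 Fairness-aware classification

A randomised classifier $f$ predicts $1$ with probability $f(x,a)$. Its demographic disparity on the target is
$$
{\rm DD}(f)=\mathbb E_0\{f(X,1)\mid A=1\}-\mathbb E_0\{f(X,0)\mid A=0\}.
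$$
The goal is to minimise the target misclassification error subject to $|{\rm DD}(f)|\le\alpha$.

To treat both groups at once, define
$$
\zeta(x,a)=2\pi_a(2a-1)\{\eta_a(x)-1/2\},\qquad \nu(E\times\{a\})=P_0(X\in E\mid A=a).
$$
Let $F_f(x,1)=f(x,1)$ and $F_f(x,0)=1-f(x,0)$. Then ${\rm DD}(f)=\int F_f\,d\nu-1$, and the misclassification error is a constant minus $\int\zeta F_f\,d\nu$. Set
$$
{\rm DD}(\tau)=\nu(\zeta>\tau)-1,\qquad \tau^*=\arg\min\{|\tau|:|{\rm DD}(\tau)|\le\alpha\}.
$$
The fair Bayes classifier has $F_f=\mathbb 1\{\zeta>\tau^*\}$ (Zeng et al., 2024a), and $|\tau^*|\le1/2$ (Xue and Yu, 2026).

**Definition 2** (Zeng et al., 2024b). The fairness-aware excess risk is
$$
d_{\rm fair}(f)=\int|\zeta-\tau^*|\,\big|F_f-\mathbb 1\{\zeta>\tau^*\}\big|\,d\nu .
$$
It equals the ordinary excess risk when $\tau^*=0$.

### 2.3 Models of heterogeneity

Both models below allow the feature distributions to differ across servers. Fix a constant $\Lambda\ge2$.

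**Definition 3.** *Posterior drift* (PD) holds if, for all $s$ and $a$,
$$
\eta_{s,a}-1/2=\lambda_{s,a}\cdot(\eta_a-1/2)
$$
for a function $\lambda_{s,a}$ with values in $[\Lambda^{-1},\Lambda]$.

*Order-preserving drift* (OP) holds if $\eta_{s,a}=g_{s,a}\circ\eta_a$ for unknown links $g_{s,a}:[0,1]\to[0,1]$ such that $g_{s,a}(1/2)=1/2$ and all difference quotients of $g_{s,a}$ lie in $[\Lambda^{-1},\Lambda]$.

OP implies PD. Under PD the sources preserve the unconstrained decision boundary. Under OP they preserve every level set, and hence the fair decision boundary for every $\alpha$. Symmetric label noise at server-specific rates bounded away from $1/2$ is a simple example of OP.

### 2.4 Effective sample sizes

The rates involve a smoothness exponent $\beta\in(0,1]$ and a margin exponent $\gamma>0$, specified in Section 4.1. Let
$$
I(n,\epsilon,h)=(nh^d)\wedge(n\epsilon h^d)^2 .
$$
Given effective sizes $n_s(h)$, their *resolution* is $h^\beta$, where $h$ is the largest number in $(0,1]$ satisfying
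$$
h^{2\beta}\sum_{s=0}^S I\{n_s(h),\epsilon_s,h\}\le1. \tag{1}
$$
We always take $n_0(h)=N_0$. Three choices for the sources give three resolutions, with $r_{\rm pool}\le r_{\rm pair}\le r_{\rm tar}$:
$$
r_{\rm pool}:\ n_s(h)=N_s,\qquad r_{\rm pair}:\ n_s(h)=N_s\{1\wedge(N_s-1)h^{\beta\gamma}\},\qquad r_{\rm tar}:\ n_s(h)=0. \tag{2}
$$
The factor $1\wedge(N_s-1)h^{\beta\gamma}$ is the order of the probability that another record on the same server falls in a given region of mass $h^{\beta\gamma}$.

Two further quantities involve only the target:
$$
\rho=N_0^{-1/2}+(N_0\epsilon_0)^{-1},\qquad r_{\rm cal}=N_0^{-\frac1{2+\gamma}}+(N_0\epsilon_0)^{-\frac1{1+\gamma}}.
$$
Put $r_*=r_{\rm tar}$ under PD and $r_*=r_{\rm pair}$ under OP. Our rates are powers of
$$
\Xi(t)=r_{\rm pool}+\min\{t,\ r_*+r_{\rm cal}+\rho^{1/\gamma}\}. \tag{3}
$$

## 3 A federated private fair classifier for heterogeneous servers

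Algorithm 1 searches for $\tau^*$ by bisection. For small $|\tau|$ it thresholds a pooled histogram. For larger $|\tau|$ pooling is too biased, and it uses either the target alone or the within-server comparisons of Algorithm 2.

**Tuning.** Let $C_\star$ be a sufficiently large constant. Let $\bar h$ and $h$ be the smallest reciprocals of positive integers such that
$$
\bar r:=\bar h^\beta\ge C_\star\ell^6r_{\rm pool},\qquad r:=h^\beta\ge C_\star\ell^6(r_*+r_{\rm cal}),
$$
taking the value $1$ if there is none. Set
$$
\mu=r^\gamma,\qquad\Gamma=C_\star\ell r,\qquad\tilde\rho=C_\star\ell^3\rho,\qquad C_\Lambda=1+\Lambda^{1/\gamma}.
$$

**Batches.** The algorithm makes at most $J\asymp\ell^2$ queries. A server with $N_s\ge2J$ reserves a separate batch of $\lfloor N_s/J\rfloor$ records for each query. Each smaller server assigns its whole dataset to one query, chosen publicly, independently and uniformly at random. Below, $n$ denotes the size of a server's batch.

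**Aggregation.** Reports $V_s$ with normalising constants $m_s$ are combined as
$$
\sum_s\frac{I_s}{I}\,\frac{V_s}{m_s},\qquad I_s=m_s\wedge(m_s\epsilon_s)^2,\qquad I=\sum_sI_s. \tag{4}
$$

**Histograms.** A histogram at bandwidth $h$ divides $[0,1]^d$ into cubic cells of side $h$. For each cell and group, a server reports the number of records and the number with $Y=1$, adding ${\rm Lap}(4/\epsilon_s)$ to each. Both counts are aggregated with $m_s=nh^d$. The estimate is the second aggregate divided by the first, clipped to $[0,1]$.

**Disparity estimates.** The target adds ${\rm Lap}(2/\epsilon_0)$ to the two group counts of one batch, divides by $n$ and clips to $[\Lambda^{-1},1]$. This gives $\tilde\pi_a$. For a classifier $f$, it uses a fresh batch to release
$$
\widetilde{\rm DD}(f)=\frac1n\Big\{\sum_{i=1}^n\frac{(2A_i-1)f(X_i,A_i)}{\tilde\pi_{A_i}}+{\rm Lap}(2\Lambda/\epsilon_0)\Big\}.
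$$

> **Algorithm 1: Het-Fair.**
>
> **S1.** Compute the pooled histogram from all servers at bandwidth $\bar h$, and let $\tilde f_0$ threshold it at $1/2$. If $\tilde\rho\ge1$, return $\tilde f_0$. Otherwise compute $\tilde\pi_a$, and return $\tilde f_0$ if $|\widetilde{\rm DD}(\tilde f_0)|\le\alpha+\tilde\rho$.
>
> **S2.** Whenever $\tilde f_\tau$ is needed for $|\tau|<1$, put $\tilde T_a=1/2+\tau(2a-1)/(2\tilde\pi_a)$ and $\tilde f_\tau(x,a)=\mathbb 1\{\tilde\eta_a(x)>\tilde T_a\}$. Choose $\tilde\eta_a$ by the first applicable rule.
> - If $|\tau|\le2C_\Lambda\Gamma$ or $\tilde T_a\notin[0,1]$, use the pooled histogram.
> - Under OP, if $\sum_{s\ge1}I\{n_s(h),\epsilon_s,h\}\ge I(N_0,\epsilon_0,h)$ for the sizes defining $r_{\rm pair}$, use Pair.Refine$(a,\tilde T_a)$.
> - Otherwise use the target's own histogram at bandwidth $h$.
>
> Set $\tilde f_1(x,a)=1-a$ and $\tilde f_{-1}(x,a)=a$. For these two classifiers, take $\widetilde{\rm DD}$ to be the known values $-1$ and $1$.
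>
> **S3.** Suppose that $\widetilde{\rm DD}(\tilde f_0)>\alpha+\tilde\rho$; the other case is its mirror image. Start from $[\tau_-,\tau_+]=[0,1]$ and bisect $\lceil\log_2N_{\rm tot}\rceil$ times, maintaining
> $$\widetilde{\rm DD}(\tilde f_{\tau_-})>\alpha+\tilde\rho\ge\widetilde{\rm DD}(\tilde f_{\tau_+}).$$
> Return the convex combination of $\tilde f_{\tau_-}$ and $\tilde f_{\tau_+}$ for which the two stored estimates average to $\alpha+\tilde\rho$.

In Algorithm 2, $\mathcal X_j$ are the cells of side $h$. For a set $U$ of cells, $|U|$ is its volume and $\#U$ is its number of cells. The constant $B$ is given by Lemma 8, and $c_0=B^{-4}$.

> **Algorithm 2: Pair.Refine$(a,T)$.** Start from $\tilde\eta_j=T$ on every cell. Repeat the following $\lceil4(1+\gamma)\ell/c_0\rceil$ times with fresh batches.
>
> **R1 (Bin).** Round each $\tilde\eta_j$ towards $T$ onto the grid $\{T\}\cup\{T\pm r(1+c_0^2/64)^k:k=0,1,\ldots\}$. Cells with the same rounded value $y_U$ form a bin $U$.
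>
> **R2 (Contrast).** For each bin $U$, each source with $n\ge2$ divides its batch into $\lfloor n/b\rfloor$ consecutive blocks of size $b=n\wedge\lceil2/|U|\rceil$. In each block it takes the first two records with $A=a$ and $X\in U$, if they exist. If these are $(X,Y)$ and $(X',Y')$, the block contributes
> $$(Y-Y')\big(\mathbb 1\{X\in\mathcal X_j\}-\mathbb 1\{X'\in\mathcal X_j\}\big)$$
> to cell $j\in U$. The source reports each cell total plus ${\rm Lap}(8/\epsilon_s)$. Aggregating with $m_s=nh^d(1\wedge n|U|)$ gives $\tilde D_j$.
>
> **R3 (Anchor).** For each bin, the target reports $\sum_i\mathbb 1\{X_i\in U,A_i=a\}(Y_i-y_U)+{\rm Lap}(2/\epsilon_0)$. Dividing by $m_0=n|U|$ gives $\tilde K_U$.
>
> **R4 (Update).** For $j\in U$, set $\tilde\eta_j$ to $y_U+B^{-1}\tilde D_j+B^{-3}\tilde K_U$, clipped to $[0,1]$.

The sources order the cells within each bin, and the target locates the bin on its own scale. The geometric grid keeps the number of bins logarithmic. The blocks keep the sensitivity bounded even though the statistic involves pairs.

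*Remark 1.* Removing a unit's unknown response scale by comparisons within that unit is the idea behind the panel estimator of Manski (1987). Repeatedly splitting and merging the level sets of a predictor is familiar from boosting (Mansour and McAllester, 2002; Globus-Harris et al., 2023). Our analysis adds a contraction localised at the threshold, which the fast rates require.

## 4 Theoretical properties

### 4.1 Assumptions

**Assumption 1** (Densities). For all $s$ and $a$, $\Lambda^{-1}\le p_{s,a}\le\Lambda$ on $[0,1]^d$.

**Assumption 2** (Target regression functions). The minimum defining $\tau^*$ is attained, and the following hold.

- **a.** $|\eta_a(x)-\eta_a(x')|\le\Lambda\|x-x'\|^\beta$ for all $a,x,x'$.
- **b.** $\nu(|\zeta-\tau^*|\le u)\le\Lambda u^\gamma$ for all $u>0$.
- **c.** $|{\rm DD}(\tau^*+u)-{\rm DD}(\tau^*)|+\alpha-|{\rm DD}(\tau^*)|\ge|u|^\gamma/\Lambda$ for all $|u|\le2$.

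Assumptions 1, 2a and 2b are the usual density, smoothness and margin conditions (Audibert and Tsybakov, 2007). By Assumption 2b, ${\rm DD}$ is continuous at $\tau^*$, so ${\rm DD}(\tau^*)=\alpha\,{\rm sign}(\tau^*)$ whenever $\tau^*\ne0$.

When the constraint binds, Assumption 2c is the steepness condition used by Xue and Yu (2026). When the constraint has a fixed slack, it holds automatically for large $\Lambda$.

### 4.2 Privacy and fairness control

**Theorem 1.** *Algorithm 1 is $(\boldsymbol\epsilon,\mathbf 0)$-FDP. If $\pi_0\wedge\pi_1\ge\Lambda^{-1}$, then with probability at least $1-N_{\rm tot}^{-(1+\gamma)}$ its output satisfies*
$$
|{\rm DD}(\tilde f)|\le\alpha+2\tilde\rho .
$$

No other assumption is needed, so a misspecified drift model cannot compromise fairness.

### 4.3 Excess risk control

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, together with PD or OP, and run Algorithm 1 with the corresponding $r_*$. With probability at least $1-N_{\rm tot}^{-(1+\gamma)}$, and also in expectation,*
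$$
d_{\rm fair}(\tilde f)\lesssim\big\{\ell^{\,7+3/\gamma}\;\Xi(|\tau^*|)\big\}^{1+\gamma}.
$$

### 4.4 Minimax optimality

For $t\in[0,1/2]$, let
$$
\mathfrak M_{\rm PD}(t)=\inf\sup\mathbb E\,d_{\rm fair}(\hat f).
$$
The infimum is over all $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP protocols and classifiers. The supremum is over all $(P_0,\ldots,P_S)$ satisfying Assumptions 1 and 2, PD and $|\tau^*|\le t$. Define $\mathfrak M_{\rm OP}(t)$ in the same way. The value $t=0$ is the automatically fair regime, and $t=1/2$ imposes no restriction.

**Theorem 3.** *Let $\beta\gamma\le1\wedge(d/2)$, $\alpha\in(0,1/2]$ and $\sum_sN_s^2\delta_s\le1$. Suppose that $\Lambda$ exceeds a constant depending on $(d,\beta,\gamma,\alpha)$. Then, for every $t\in[0,1/2]$,*
$$
\mathfrak M_{\rm PD}(t)\asymp_{\log}\Big[r_{\rm pool}+\min\{t,\ r_{\rm tar}+r_{\rm cal}+\rho^{1/\gamma}\}\Big]^{1+\gamma}, \tag{5}
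$$
$$
\mathfrak M_{\rm OP}(t)\gtrsim\Big[r_{\rm pool}+t\wedge(r_{\rm cal}+\rho^{1/\gamma})+t^2\wedge r_{\rm pair}\Big]^{1+\gamma}. \tag{6}
$$
*Consequently $\mathfrak M_{\rm OP}(0)\asymp_{\log}r_{\rm pool}^{1+\gamma}$, whereas for every fixed $t>0$,*
$$
\mathfrak M_{\rm OP}(t)\asymp_{\log}1\wedge\big(r_{\rm pair}+r_{\rm cal}+\rho^{1/\gamma}\big)^{1+\gamma}. \tag{7}
$$
*The lower bounds contain no logarithmic factors.*

For $d\ge2$ the condition on the exponents is simply $\beta\gamma\le1$. Beyond this range the regression functions cannot cross their thresholds in the interior of the cube (Audibert and Tsybakov, 2007, Proposition 3.4). Bound (6) matches Theorem 2 whenever $t\lesssim r_{\rm pool}+r_{\rm cal}+\rho^{1/\gamma}$ or $t\gtrsim r_{\rm pair}^{1/2}$. We do not determine $\mathfrak M_{\rm OP}(t)$ for vanishing $t$ between these ranges.

The three terms in (7) have different origins.

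- The term $\rho^{1/\gamma}$ is the known cost of estimating the disparity (Zeng et al., 2024b; Xue and Yu, 2026), now paid by the target alone.
- The term $r_{\rm cal}$ is the cost of locating the threshold on the sources' scale. Its non-private part has an analogue in Reeve et al. (2021), whose links need not fix $1/2$. Here they do fix $1/2$, so the cost is caused by fairness.
- The gap between $r_{\rm pair}$ and $r_{\rm pool}$ is the cost of confounding across sources.

Solving (1) for equal-sized sources makes the exponents explicit.

**Corollary 4.** *Let $N_s=N\ge2$ and $\epsilon_s=\epsilon$ for $s\ge1$. Then*
$$
r_{\rm tar}\asymp1\wedge\Big\{N_0^{-\frac\beta{2\beta+d}}+(N_0\epsilon_0)^{-\frac\beta{\beta+d}}\Big\},\qquad
r_{\rm pool}\asymp r_{\rm tar}\wedge\Big\{(SN)^{-\frac\beta{2\beta+d}}+(SN^2\epsilon^2)^{-\frac\beta{2\beta+2d}}\Big\},
$$
$$
r_{\rm pair}\asymp r_{\rm tar}\wedge\Big\{r_{\rm pool}+(SN^2)^{-\frac\beta{(2+\gamma)\beta+d}}+(SN^4\epsilon^2)^{-\frac\beta{2(1+\gamma)\beta+2d}}\Big\}.
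$$
*If $N=1$, then $r_{\rm pair}=r_{\rm tar}$ for every $S$.*

Thus, with a fixed target sample and $S\to\infty$ locally private sources, the minimax risk tends to zero in the automatically fair regime. It stays bounded away from zero in the fairness-impacted regime.

The cost of confounding requires both kinds of heterogeneity among the sources.

**Proposition 5.** *In the setting of Theorem 3, restrict OP to sources that share their links, or to sources that share their laws of $X$ given $A$. For every $t$, the minimax risk is then*
$$
\asymp_{\log}\big[r_{\rm pool}+t\wedge(r_{\rm cal}+\rho^{1/\gamma})\big]^{1+\gamma}.
$$

For example, take $\beta=\gamma=1$, $d=2$, all privacy budgets equal to one, $N$ bounded and $N_0\asymp S^{2/5}$. Up to logarithms, the minimax risks are as follows.

| Model | $t=0$ | Fixed $t>0$ |
|---|---|---|
| OP, with shared links or shared feature laws | $S^{-1/3}$ | $S^{-4/15}$ |
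| OP, with $N\ge2$ | $S^{-1/3}$ | $S^{-1/4}$ |
| OP with $N=1$, or PD | $S^{-1/3}$ | $S^{-1/5}$ |

For identical servers, the bound of Xue and Yu (2026) has order $S^{-1/3}$ in both columns.

*Remark 2.* The model of Auddy et al. (2025) with relative signal exponent one requires only $\lambda_{s,a}\ge\Lambda^{-1}$. Rate (5) also holds for this larger class. The pooled histogram still has the correct sign wherever $|\zeta|>C\bar r$, so $d_{\rm fair}(\tilde f_0)\lesssim(\bar r+t)^{1+\gamma}$. Use $\tilde f_0$ if $t\le r_{\rm tar}+r_{\rm cal}+\rho^{1/\gamma}$, and otherwise run Algorithm 1 on the target alone.

## 5 Conclusion

With heterogeneous servers, fairness changes how much each source is worth, and it changes the exponents in both the statistical and the privacy costs. Agreement on the Bayes boundary is of no use once the threshold has moved far enough. Agreement on rankings is useful to the extent that a source can compare its own records near the fair boundary.

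Several questions remain. The first is the intermediate range of $t$ under OP. The second is smoothness $\beta>1$, together with adaptation to $\beta$ and $\gamma$. The third concerns smooth feature densities. For fixed $t$, the source densities in our lower bound are uniformly Hölder of order $\beta(1-\beta\gamma/d)$. We do not know whether $r_{\rm pair}$ can be improved when they are Hölder of order $\beta$, as Xue and Yu (2026) assume.

# Appendices

Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## A Theoretical guarantee for Algorithm 1

The left side of (1) is at most $N_{\rm tot}h^{2\beta+d}$. Hence $N_{\rm tot}^{-1/2}\le r_{\rm pool}\le\bar r\le r$, and each grid has at most $N_{\rm tot}$ cells. If $N_0<2J$, then $\tilde\rho\ge1$, so the target has a batch whenever one is needed.

"With high probability" means with failure probability at most $(eN_{\rm tot})^{-K}$, for a fixed constant $K$ as large as required. Each batch is independent of the messages that precede its query. A union bound over queries and cells makes all such statements hold together with probability at least $1-N_{\rm tot}^{-(1+\gamma)}$.

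### A.1 Privacy and disparity control

*Proof of Theorem 1.* The $\ell_1$-sensitivities of the histogram counts, group counts, disparity sum and anchor sums are at most $4$, $2$, $2\Lambda$ and $2$, respectively. In R2, replacing a record affects at most two bins, and one block for each. A block's contribution has $\ell_1$-norm at most $2$, so the sensitivity is at most $8$.

Given earlier messages, every report is therefore an $\epsilon_s$-private Laplace mechanism. Each record enters at most one report, so replacing it changes only one factor in the density of the transcript. This proves privacy.

Lemma 9 with $m_0=n\ge N_0/(2J)$ bounds $|\tilde\pi_a-\pi_a|$ by $C\ell^3\rho$. It gives the same bound for the deviation of $\widetilde{\rm DD}(f)$ from its conditional mean, and that mean is within $C\max_a|\tilde\pi_a-\pi_a|$ of ${\rm DD}(f)$. For large $C_\star$, every queried classifier thus satisfies
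$$
|\widetilde{\rm DD}(f)-{\rm DD}(f)|\le\tilde\rho. \tag{8}
$$
The claim follows because ${\rm DD}$ is linear in $f$. It is trivial if $\tilde\rho\ge1$. ∎

### A.2 Excess risk control

Write $\tilde F_\tau=F_{\tilde f_\tau}$. The proof rests on the following property of step S2.

**Proposition 6.** *With high probability, the following hold for each queried $\tau$.*

*(i) If $0\le\tau\le2C_\Lambda\Gamma$, then*
$$
\mathbb 1\{\zeta>C(\tau+\bar r)\}\le\tilde F_\tau\le\mathbb 1\{\zeta>\tau/C-C\bar r\}.
$$
*The mirror image holds for $-2C_\Lambda\Gamma\le\tau\le0$.*

*(ii) If $|\tau|>2C_\Lambda\Gamma$, then $\int_{E_\tau}|\zeta-\tau|\,d\nu\le\Gamma^{1+\gamma}$, where*
$$
E_\tau=\big\{\tilde F_\tau\ne\mathbb 1\{\zeta>\tau\},\ |\zeta-\tau|\ge\Gamma\big\}.
$$

*Proof of Theorem 2.* Put
$$
\Xi'=\bar r+\min\{|\tau^*|,\ \Gamma+\tilde\rho^{1/\gamma}\}\lesssim\ell^{\,7+3/\gamma}\,\Xi(|\tau^*|).
$$
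If the algorithm stops in S1, set $\tau_-=\tau_+=0$. Otherwise we may assume by symmetry that $0\le\tau_-<\tau_+\le\tau_-+\bar r$. We first show that
$$
|\tau_\pm-\tau^*|\lesssim\Xi'. \tag{9}
$$
This is immediate if $\tilde\rho\ge1$, so suppose that $\tilde\rho<1$.

Assumption 2c gives, for $0<u\le2$,
$$
{\rm DD}(\tau^*+u)\le\alpha-u^\gamma/\Lambda,\qquad\text{and}\qquad{\rm DD}(\tau^*-u)\ge\alpha+u^\gamma/\Lambda\ \text{ if }\tau^*>0. \tag{10}
$$
In case (ii) of Proposition 6 we have $\nu(E_\tau)\le\Gamma^\gamma$, and hence
$$
{\rm DD}(\tau+\Gamma)-\Gamma^\gamma\le{\rm DD}(\tilde f_\tau)\le{\rm DD}(\tau-\Gamma)+\Gamma^\gamma. \tag{11}
$$

**Step 1: the search does not stop too early.** By (8), and by either Proposition 6(i) or (11),
$$
{\rm DD}(\tau_++C\Gamma)-\Gamma^\gamma\le{\rm DD}(\tilde f_{\tau_+})\le\alpha+2\tilde\rho .
$$
The second part of (10) then gives $\tau^*-\tau_+\lesssim\Gamma+\tilde\rho^{1/\gamma}$. Since also $\tau^*-\tau_+\le|\tau^*|$, we obtain $\tau^*-\tau_+\lesssim\Xi'$. If the algorithm stopped in S1, the mirror argument bounds $-\tau^*$, and (9) follows.

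**Step 2: the search does not go too far.** If S3 is reached, then (8) gives ${\rm DD}(\tilde f_{\tau_-})>\alpha$.

If $\tau_->2C_\Lambda\Gamma$, then (10) and (11) give $\tau_--\tau^*\le C_\Lambda\Gamma$. This forces $\tau^*\ge C_\Lambda\Gamma$, so $\tau_--\tau^*\lesssim\Xi'$.

If $\tau_-\le2C_\Lambda\Gamma$, then Proposition 6(i) gives ${\rm DD}(\tau_-/C-C\bar r)>\alpha\ge{\rm DD}(\tau^*)$. By monotonicity, $\tau^*>\tau_-/C-C\bar r$. Therefore $-\tau^*\lesssim\bar r$ and $\tau_-\lesssim\min\{|\tau^*|+\bar r,\Gamma\}$. Again $\tau_--\tau^*\lesssim\Xi'$, which proves (9).

**Step 3: the risk.** Let $\tau\in\{\tau_-,\tau_+\}$.

If $\tau\le2C_\Lambda\Gamma$, then (9) implies $\tau\lesssim\Xi'$. By Proposition 6(i), $\tilde f_\tau$ agrees with the fair Bayes classifier outside $\{|\zeta-\tau^*|\le C\Xi'\}$.

If $\tau>2C_\Lambda\Gamma$, then $\Gamma\le|\tau^*|+C\Xi'$, which implies $\Gamma\lesssim\Xi'$. The same agreement then holds except on $E_\tau$, and
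$$
\int_{E_\tau}|\zeta-\tau^*|\,d\nu\le\Gamma^{1+\gamma}+|\tau-\tau^*|\Gamma^\gamma\lesssim(\Xi')^{1+\gamma}.
$$

In both cases Assumption 2b gives $d_{\rm fair}(\tilde f_\tau)\lesssim(\Xi')^{1+\gamma}$. Since $d_{\rm fair}$ is affine in $f$, the output obeys the same bound. The bound in expectation follows from $d_{\rm fair}\le4$ and $r_{\rm pool}\ge N_{\rm tot}^{-1/2}$. ∎

#### A.2.1 Accuracy at a given threshold

*Proof of Proposition 6.* The classifiers at $\tau=\pm1$ are exact, so let $|\tau|<1$.

(i) The claim is trivial if $\bar h=1$. Otherwise, Lemma 10 bounds the errors of both histogram aggregates by $\bar r/(2\Lambda)$. The denominator has mean at least $1/\Lambda$. The ratio is therefore within $C\bar r$ of a weighted average of $\eta_{s,a}(x')$, taken over servers $s$ and points $x'$ in the cell. By PD and Assumption 2a,
$$
\tilde\eta_a(x)-1/2=\lambda\{\eta_a(x)-1/2\}+O(\bar r)
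$$
for some $\lambda\in[\Lambda^{-1},\Lambda]$ depending on the cell and group. Thus $\tilde F_\tau$ compares $(\lambda\tilde\pi_a/\pi_a)\zeta+O(\bar r)$ with $\tau$. The multiplier lies in $[\Lambda^{-2},\Lambda^2]$, which proves (i).

(ii) Here $h<1$, so $\rho\le r_{\rm cal}$ and $\tilde\rho\le r$. Hence $\tilde T_a$ is within $Cr$ of $T_a=1/2+\tau(2a-1)/(2\pi_a)$. If $\tilde T_a\in[0,1]$, we claim that
$$
|\tilde\eta_a-\eta_a|\le\tfrac12|\eta_a-\tilde T_a|+Cr+v,\qquad v\ge0,\qquad\int v\lesssim\ell r\mu. \tag{12}
$$
For the target histogram this holds with $v=0$, by the argument in (i). For Pair.Refine it is Lemma 7.

Suppose that $\tilde F_\tau\ne\mathbb 1\{\zeta>\tau\}$ at $(x,a)$. Then either $\eta_a(x)$ lies between $T_a$ and $\tilde T_a$, or $\tilde T_a$ lies between $\eta_a(x)$ and $\tilde\eta_a(x)$. In the second case $\tilde T_a\in[0,1]$, so (12) applies. In either case $|\zeta-\tau|\le C(r+v)$.

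For large $C_\star$ we have $\Gamma\ge2Cr$, so $|\zeta-\tau|\le2Cv$ on $E_\tau$. The integral is thus at most $C'\ell r^{1+\gamma}\le\Gamma^{1+\gamma}$. ∎

#### A.2.2 Contraction of Algorithm 2

Fix $a$. Let $\eta_j$ be the value of $\eta_a$ at the centre of $\mathcal X_j$, and put $e_j=\eta_j-y_U$ for $j\in U$. For vectors indexed by cells, write $\|v\|_1=h^d\sum_j|v_j|$. Inequalities between vectors are coordinatewise.

**Lemma 7.** *With high probability, the output of Pair.Refine$(a,T)$ satisfies (12) with $T$ in place of $\tilde T_a$.*

*Proof.* **Step 1: the update is an averaging.** By Lemma 8, the error after R4 and before clipping is $He+\xi$, where $|\xi_j|\le C_0r(1+\mu/|U|)$ for $j\in U$. The matrix $H$ is block diagonal over bins, with
$$
H_{jk}=\mathbb 1\{j=k\}\Big(1-\frac{\sum_{i\in U}W_{ji}}{B\,\#U}\Big)+\frac{B^{-1}W_{jk}-B^{-3}q_k}{\#U},\qquad j,k\in U.
$$
Since $W_{jk},q_k\in[B^{-1},B]$, all entries are non-negative. Each row sums to $1-B^{-3}\sum_{k\in U}q_k/\#U$. By the symmetry of $W$, column $k$ sums to $1-B^{-3}q_k$. All row and column sums are therefore at most $1-c_0$. Clipping cannot increase the error.

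**Step 2: rounding.** Let $z_j=|\eta_j-T|$ and $L=(c_0/8)z+C_1r$, where $C_1=(8+4C_0)/c_0$. Suppose that at the start of a round
$$
|\tilde\eta-\eta|\le L+v,\qquad v\ge0.
$$
This holds initially with $v\equiv1$. Rounding moves $\tilde\eta$ by at most $(c_0^2/64)(z+|\tilde\eta-\eta|)+r$. Since $(c_0^2/64)z+r\le(c_0/8)L$, it follows that
$$
|e|\le L'+v',\qquad L'=(1+c_0/4)L,\qquad v'=(1+c_0/4)v .
$$

**Step 3: averaging.** For $j,k$ in the same bin, $z_k\le z_j+|e_j|+|e_k|$. Hence $L'_k\le L'_j+(c_0/4)(|e_j|+|e_k|)$. The bound on the row sums gives
$$
H|e|\le HL'+Hv'\le(1-c_0)L'+\frac{c_0}4|e|+\frac{c_0}4H|e|+Hv'.
$$
Insert $|e|\le L'+v'$, rearrange, and use $(1-3c_0/4)/(1-c_0/4)\le1-c_0/2$. This yields
$$
H|e|\le(1-c_0/2)L'+v'',\qquad v''=\frac{(c_0/4)v'+Hv'}{1-c_0/4}.
$$
The bound on the column sums gives $\|v''\|_1\le(1-c_0/2)\|v'\|_1\le(1-c_0/4)\|v\|_1$.

**Step 4: iteration.** The choice of $C_1$ ensures that $(1-c_0/2)L'+C_0r\le L$. The next round therefore satisfies the hypothesis of Step 2, with $v$ replaced by $v''+C_0r\mu/|U|$ on each bin $U$. There are $O(\ell)$ bins, so
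$$
\|v_{\rm new}\|_1\le(1-c_0/4)\|v\|_1+C\ell r\mu .
$$
After the last round, $\|v\|_1\le N_{\rm tot}^{-(1+\gamma)}+C\ell r\mu\lesssim\ell r\mu$. Assumption 2a extends the bound from cell centres to all points. ∎

**Lemma 8.** *There is a constant $B\ge\Lambda$, depending only on $\Lambda$, such that the following holds with high probability in each round. For every bin $U$ and every $j\in U$,*
$$
\tilde D_j=\frac1{\#U}\sum_{k\in U}W_{jk}(e_j-e_k)+O\Big(r+\frac{r\mu}{|U|}\Big),\qquad
\tilde K_U=\frac1{\#U}\sum_{k\in U}q_ke_k+O\Big(r+\frac{r\mu}{|U|}\Big),
$$
*where $W$ is symmetric and $W_{jk},q_k\in[B^{-1},B]$.*

*Proof.* Fix a source and let $p=P_s(X\in U,A=a)\asymp|U|$. We have $b\ge2$ and $bp\le3\Lambda$. Considering the two halves of a block gives
$$
\big(1-e^{-\lfloor b/2\rfloor p}\big)^2\le\mathbb P\{{\rm Bin}(b,p)\ge2\}\le(bp)^2 .
$$
The expected number of pairs is therefore $k_s\asymp nb|U|^2\asymp m_s\,\#U$.

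Given that a block yields a pair, its members are independent draws from $P_s(\cdot\mid X\in U,A=a)$. Under this law, cell $j$ has probability $\varpi_j\asymp1/\#U$ and mean label $g_{s,a}(\eta_j)+O(r)$. The report for cell $j$ thus has mean
$$
2k_s\sum_{k\in U}\varpi_j\varpi_k\{g_{s,a}(\eta_j)-g_{s,a}(\eta_k)+O(r)\}.
$$
The difference of links equals $e_j-e_k$ times a symmetric slope in $[\Lambda^{-1},\Lambda]$, taken to be $1$ if $\eta_j=\eta_k$. After division by $m_s$, the mean has the stated form. Convex combinations over sources preserve this form.

The block contributions are independent and bounded by one, and their total variance is at most $2k_s\varpi_j\lesssim m_s$. Lemma 10 therefore bounds the random error.

For the anchor, take $q_k=h^{-d}P_0(X\in\mathcal X_k,A=a)$ and apply Lemma 10 in the same way. ∎

#### A.2.3 Concentration

**Lemma 9.** *Let the $V_s$ be independent. Suppose that each is a sum of independent terms bounded by $C$, with total variance at most $Cm_s$, plus Laplace noise of scale at most $C/\epsilon_s$. With high probability, (4) is within $C'\ell/\sqrt I$ of its mean.*

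*Proof.* The variance of (4) is at most a constant times
$$
\sum_s(I_s/I)^2\{m_s^{-1}+(m_s\epsilon_s)^{-2}\}\le2/I .
$$
Every summand, bounded or Laplace, satisfies Bernstein's moment condition with scale $CI_s/(Im_s\epsilon_s)\le C/\sqrt I$. The claim follows from Bernstein's inequality. ∎

**Lemma 10.** *For large $C_\star$, the following bounds on deviations from the mean hold with high probability. If $\bar h<1$, each pooled histogram aggregate has error at most $\bar r/(2\Lambda)$. If $h<1$, each target histogram aggregate used in S2 has error at most $r/(2\Lambda)$, and each $\tilde D_j$ and $\tilde K_U$ has error at most $r(1+\mu/|U|)$.*

*Proof.* First compute $I$ in (4) as if every relevant server used all its data, and as if $|U|=\mu$. The choice of bandwidths, the monotonicity of the sum in (1) and the rules in S2 give $I\ge C_\star^2\ell^{12}/(2r^2)$. For the pooled histogram, $\bar r$ replaces $r$. For the anchor, the bound follows from $r\ge C_\star\ell^6r_{\rm cal}$.

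Batching reduces a large server's $I_s$ by a factor of at most $(2J)^4$. A small server has $I_s\le2J$ and is assigned to the query with probability $1/J$. The expected total is therefore at least $cC_\star^2\ell^4/r^2$. By the Chernoff bound, half of this amount is obtained with high probability.

Finally, replacing $\mu$ by $|U|$ multiplies each $m_s$ by at least $1\wedge(|U|/\mu)$. It thus multiplies $I$ by at least the square of this factor. Lemma 9 completes the proof. ∎

### A.3 Upper bound in Proposition 5

Run Algorithm 1 with $r_*=r_{\rm pool}$, and use $n_s(h)=N_s$ in the rules of S2. When Pair.Refine is selected, compute a histogram $\tilde m$ from the sources at bandwidth $h$. The proof of Lemma 10 applies to this histogram without change.

Under either hypothesis, $\tilde m_j=\bar g(\eta_j)+O(r)$, where $\bar g$ is a convex combination of the links that does not depend on $j$. Replace R2 by
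$$
\tilde D_j=\tilde m_j-\frac1{\#U}\sum_{k\in U}\tilde m_k .
$$
Lemma 8 then holds with $W_{jk}$ a slope of $\bar g$, and the rest of the proof is unchanged. ∎

## B Lower bounds

We prove Theorem 3 and the lower bound in Proposition 5. Throughout, $\chi$ is the even piecewise linear function that equals $1$ on $[-1,1]$, vanishes outside $[-3,3]$, and has slopes $\pm1/2$ in between. The symbols $h$, $r$ and $\mu$ are defined afresh.

### B.1 Information in an interactive private transcript

The next two lemmas adapt known tools. Fisher information in interactive protocols is decomposed over servers by Barnes et al. (2020); see Auddy et al. (2026) for multi-round private protocols. Bounding the correlation between a score and a private output follows Cai et al. (2023, 2024). The comparison of product laws is related to Karwa and Vadhan (2017).

**Lemma 11.** *Suppose that the datasets are independent, with densities that are polynomial in $\vartheta\in[-1,1]$ and bounded away from zero and infinity. Let $\sigma_s$ be the score of $\mathcal D_s$, and put $G_s=\mathbb E(\sigma_s\mid Z)$ and $i_s=\mathbb EG_s^2$. Then the laws of $Z$ at $\vartheta=\pm1$ are within total variation distance $\sup_\vartheta(\sum_si_s)^{1/2}$.*

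*Proof.* Given the past, each message depends on the data and seed of only one server. By induction on the messages, the datasets are independent given $Z$. For $s\ne s'$, it follows that $\mathbb E(G_sG_{s'})=\mathbb E(\sigma_s\sigma_{s'})=0$. Since $\sum_sG_s$ has mean zero,
$$
|\partial_\vartheta\mathbb P(Z\in E)|=\Big|\mathbb E\Big(\mathbb 1_E\sum_sG_s\Big)\Big|\le\frac12\Big(\sum_si_s\Big)^{1/2}.
$$
Integrate over $[-1,1]$. ∎

**Lemma 12.** *Fix a server $s$, the laws of the other datasets, and a function $G$ of the transcript with $|G|\le M$. For a product law $\Pi$ of $\mathcal D_s$, put*
$$
\Phi(\Pi)=\epsilon_s\mathbb E_\Pi|G|+\delta_sM .
$$
*If $\Pi'$ differs from $\Pi$ in one coordinate, by total variation $v$, then*
$$
|\mathbb E_{\Pi'}G-\mathbb E_\Pi G|\le2v\,\Phi(\Pi),\qquad\Phi(\Pi')\le(1+2v)\Phi(\Pi).
$$
*If the coordinatewise distances between two product laws sum to $V$, then $|\mathbb E_{\Pi'}G-\mathbb E_\Pi G|\le2Ve^{2V}\Phi(\Pi)$.*

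*Proof.* Let $0\le G'\le M$, and let $\varphi(o)$ be the mean of $G'$ when the coordinate in question equals $o$. Privacy gives $\sup\varphi\le e^{\epsilon_s}\inf\varphi+\delta_sM$. As $\epsilon_s\le1$, the oscillation of $\varphi$ is at most $2\epsilon_s\mathbb E_\Pi G'+\delta_sM$. The mean of $G'$ changes by at most $v$ times this oscillation.

Apply this to the positive and negative parts of $G$, and to $|G|$. The last claim follows by changing one coordinate at a time. ∎

### B.2 The nonparametric terms

**Step 1: target distributions.** Take $h\le1/16$ and $\tau\in[0,1/4]$, and put $r=h^\beta$, $\mu=r^\gamma$ and $\kappa=1/256$. Since $\beta\gamma\le d/2$, we have $\mu^{1/d}\ge h^{1/2}\ge4h$. Choose a multiple $\varrho$ of $h$ in $[\mu^{1/d}/4,\mu^{1/d}/2]$. Divide $Q=[0,\varrho]^d$ into cubes $\mathcal X_j$ of side $h$, and cut each cube into halves $\mathcal X_j^\pm$ along the first coordinate.

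Let $\phi_j(x)=\pm\{{\rm dist}(x,\partial\mathcal X_j^\pm)/h\}^\beta$ on $\mathcal X_j^\pm$, and let $\phi_j=0$ elsewhere. Write $\phi=\sum_j\theta_j\phi_j$. Define the target $P^\theta$ by $p_{0,a}\equiv1/2$ and
$$
\eta_1(x)=\tfrac12+\tau+\kappa\{r\phi(x)+{\rm dist}(x,Q)^\beta\},\qquad
\eta_0(x)=\tfrac12-\tau+\kappa\,{\rm sign}(x_1-y)|x_1-y|^{1/\gamma},
$$
where $y=\alpha+\varrho^d/2\in[\alpha,3/4]$. Both functions take values in $[1/5,4/5]$.

Let every $\theta_j\in\{\pm1\}$. At threshold $\tau$, the acceptance rates of the two groups are $1-\varrho^d/2$ and $1-y$. Thus ${\rm DD}(\tau)=\alpha$. Group $0$ alone gives
$$
|{\rm DD}(\tau+u)-\alpha|\ge\min\{\alpha,1/4,|u|^\gamma\}.
$$
Hence $\tau^*=\tau$ and Assumption 2c holds. Assumption 2a holds because $\beta\le1\wedge(1/\gamma)$.

For Assumption 2b, consider the set $\{|\zeta-\tau|\le u\}$. In group $1$, its part inside $Q$ has volume at most $C\mu\{1\wedge(u/r)^{1/\beta}\}\lesssim u^\gamma$. Its part outside $Q$ has volume at most $1\wedge Cu^{1/\beta}\lesssim u^\gamma$. In group $0$, its volume is $O(u^\gamma)$.

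**Step 2: reduction to testing.** For every classifier,
$$
d_{\rm fair}(f)\ge\sum_j\kappa r\int_{\mathcal X_j}|\phi_j|\,\big|f(x,1)-\mathbb 1\{\theta_j\phi_j>0\}\big|\,dx .
$$
The values of the $j$th term at $\theta_j=1$ and $\theta_j=-1$ add up to $\kappa r\int|\phi_j|\asymp rh^d$, and the number of terms is of order $\mu h^{-d}$. Suppose that flipping any one $\theta_j$ changes the law of $Z$ by at most $1/2$ in total variation. Averaging over $\theta$ then gives a minimax lower bound of order
$$
r\mu=r^{1+\gamma}. \tag{13}
$$
This remains valid if the source laws are drawn at random from the model. By Lemma 11 with $\vartheta=\theta_j$, it suffices to prove that $\sum_si_s\le1/4$ for all $\theta_j\in[-1,1]$.

We use two facts. First, $i_s\le\mathbb E\sigma_s^2$. Second, $i_s=\mathbb E(\sigma_sG_s)$ is the derivative of $\mathbb EG_s$ when only the law of $\mathcal D_s$ moves and the function $G_s$ is held fixed. We choose a version of $G_s$ bounded by $M=\sup|\sigma_s|$.

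**Step 3: a server with law $P^\theta$.** Here $M\lesssim N_sr$ and $\mathbb E\sigma_s^2\lesssim N_sr^2h^d$. As $\theta_j$ varies, the law of each record moves in total variation at speed at most $rh^d$. Lemma 12 gives
$$
i_s\le2N_srh^d\big(\epsilon_s\sqrt{i_s}+\delta_sM\big).
$$
Solving this inequality and combining it with the variance bound yields
$$
i_s\lesssim r^2I(N_s,\epsilon_s,h)+rN_s^2\delta_s. \tag{14}
$$

Take $\tau=0$, give every server the law $P^\theta$, and let $r=c\,r_{\rm pool}$. By (1) and (14), $\sum_si_s\lesssim c^2+c$. For small $c$, (13) gives the lower bound $r_{\rm pool}^{1+\gamma}$ in all our models.

For PD with $t>0$, take $\tau=t/2$ and $r=c(t\wedge r_{\rm tar})$. Give every source the law obtained by setting $\theta=0$. The ratios $\lambda_{s,a}$ lie in $[1/2,2]$, and the sources have zero score. Applying (14) to the target gives the lower bound $(t\wedge r_{\rm tar})^{1+\gamma}$.

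**Step 4: confounded sources.** For OP with $t>0$, take $\tau=t/2$ and $r=c(t^2\wedge r_{\rm pair})$. Put
$$
T=\tfrac12+\tau,\qquad w=\sqrt\kappa\,\big(t\wedge\mu^{\beta/d}\big),\qquad\omega=\kappa r/w .
$$
Since $r\le t^2$ and $r\le\mu^{2\beta/d}$, we have $\omega\le w\le1/32$. Also $3w\le\tau$.

Give the law $P^\theta$ to each source with $(N_s-1)\mu>1$. Every other source independently draws a uniform sign $u$, shared by all its records. Its group $0$ is as in the target. Its group $1$ has density and link
$$
p_{s,1}=\tfrac12(1-u\omega\phi),\qquad g_{s,1}(z)=z+uw\,\chi\{(z-T)/w\}.
$$
The density is valid because $\int\phi=0$. The link maps $[0,1]$ to itself, fixes $1/2$ and has slopes in $[1/2,3/2]$. Thus Assumption 1 and OP hold.

On $Q$ we have $\eta_{s,1}=T+\omega w\phi+uw$. Using $u^2=1$, the densities of a group $1$ record with $X\in Q$ are
$$
Y=1:\quad\tfrac12(1-u\omega\phi)(T+\omega w\phi+uw)=\tfrac12\big[T+u\{w-T\omega\phi-\omega^2w\phi^2\}\big],
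$$
$$
Y=0:\quad\tfrac12(1-u\omega\phi)(1-T-\omega w\phi-uw)=\tfrac12\big[1-T-u\{w+(1-T)\omega\phi-\omega^2w\phi^2\}\big].
$$
The signal $\omega w\phi=\kappa r\phi$ has cancelled. Elsewhere the density is affine in $u$ and does not involve $\theta$. A record $o$ therefore has density
$$
\bar q(o)\{1+u\psi(o)\},
$$
where $\bar q$ does not depend on $\theta$.

These formulas give $|\psi|\le7w<1/2$. The derivative $\dot\psi$ in $\theta_j$ satisfies $|\dot\psi|\lesssim\omega$, and it vanishes unless $A=1$ and $X\in\mathcal X_j$. The function $\psi$ vanishes outside
$$
\mathcal W=\{A=1,\ \kappa\,{\rm dist}(X,Q)^\beta\le3w\}.
$$
Since $w^{1/\beta}\lesssim\mu^{1/d}$, this set has probability $O(\mu)$ for either sign $u$.

**Step 5: information in a confounded source.** Write $N=N_s$ and $n=N(N-1)\mu$, which is the size $n_s(h)$ defining $r_{\rm pair}$. We show that
$$
i_s\lesssim r^2I(n,\epsilon_s,h)+rN^2\delta_s. \tag{15}
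$$
Let $\psi_i$ be the value of $\psi$ at the $i$th record. Relative to $\bar q^{\otimes N}$, the dataset has density $\frac12\{\prod_i(1+\psi_i)+\prod_i(1-\psi_i)\}$. The derivative of this density in $\theta_j$ is
$$
\frac12\sum_i\dot\psi_i\Big\{\prod_{l\ne i}(1+\psi_l)-\prod_{l\ne i}(1-\psi_l)\Big\}. \tag{16}
$$

*The statistical bound.* As $|\psi|<1/2$, (16) gives
$$
|\sigma_s|\le2\sum_i|\dot\psi_i|\,\Big|\tanh\Big(\sum_{l\ne i}{\rm artanh}\,\psi_l\Big)\Big|\lesssim\min\{N\omega,\ \omega wK\}.
$$
Here $K$ counts the ordered pairs of distinct records in $\mathcal W$ whose first member has $X\in\mathcal X_j$. In particular, $M\lesssim N\omega$.

The count $K$ is at most the square of the number of records in $\mathcal W$. Condition on $u$, expand one factor of $K^2$ as a sum over pairs, and use $(N-1)\mu\le1$. For $N\ge2$, this gives
$$
\mathbb EK^2\lesssim N(N-1)h^d\mu\;\mathbb E\{2+{\rm Bin}(N-2,1\wedge C\mu)\}^2\lesssim nh^d .
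$$
For $N=1$ the score is zero. Hence $i_s\lesssim r^2nh^d$.

*The privacy bound.* Let $\Pi_u$ be the product law of $\mathcal D_s$ given $u$. Let $\Pi_u^{i,o}$ be the same law with the $i$th record fixed at $o$. By (16),
$$
i_s=\frac12\sum_i\int\dot\psi(o)\bar q(o)\Big\{\mathbb E_{\Pi_+^{i,o}}G_s-\mathbb E_{\Pi_-^{i,o}}G_s\Big\}\,do .
$$
The coordinatewise distances between $\Pi_+^{i,o}$ and $\Pi_-^{i,o}$ sum to $V\lesssim(N-1)w\mu\lesssim1$. Each sign has probability $1/2$, so Lemma 12 gives
$$
\Phi(\Pi_u^{i,o})\le3\Phi(\Pi_u)\le6\big(\epsilon_s\sqrt{i_s}+\delta_sM\big).
$$
The last part of Lemma 12 now yields
$$
i_s\lesssim N\omega h^d\cdot(N-1)w\mu\cdot\big(\epsilon_s\sqrt{i_s}+\delta_sM\big).
$$
Since $\omega w=\kappa r$, it follows that $i_s\lesssim(rn\epsilon_sh^d)^2+rN^2\delta_s$. This proves (15).

Summing (14) and (15), and using (1), gives $\sum_si_s\lesssim c^2+c$. For small $c$, (13) gives the lower bound $(t^2\wedge r_{\rm pair})^{1+\gamma}$.

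### B.3 The terms paid by the target

Let $t>0$ and $\tau=t/2$. For $0<\Delta\le1/32$, define the odd increasing function
$$
\Psi(x)=\kappa_\gamma\int_0^x{\rm dist}(v,\{-\Delta,0,\Delta\})^{1/\gamma-1}\,dv,\qquad|x|\le1,
$$
where $\kappa_\gamma$ is a constant small enough that $|\Psi|\le1/20$. Uniformly in $\Delta$, this function is Hölder of order $1\wedge(1/\gamma)\ge\beta$, and
$$
|\Psi(x)-\Psi(x_0)|\asymp|x-x_0|^{1/\gamma}\qquad\text{for }x_0\in\{-\Delta,0,\Delta\}. \tag{17}
$$
Indeed, between $x_0$ and $x$ the distance in the integrand is at most $|x-x_0|$, and the set on which it is at most $u$ has length at most $6u$.

Put $r=\Psi(\Delta)\asymp\Delta^{1/\gamma}$, and suppose that $r\le t/6$. Let $P$ have $p_{0,a}\equiv1/2$ and
$$
\eta_1(x)=T_1+\Psi(x_1-\tfrac14),\qquad\eta_0(x)=T_0+\Psi(x_1-\tfrac14-\alpha),\qquad T_a=\tfrac12+(2a-1)\tau .
$$
Then $\tau^*=\tau$. All sources have law $P$. The target has law $P$ or one of the following two laws.

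- The law $P'$ replaces $\eta_a$ by $\eta_a-r\chi\{(\eta_a-T_a)/r\}$. Both decision boundaries move right by $\Delta$, so again $\tau^*=\tau$. The transformation fixes $1/2$ and has slopes in $[1/2,3/2]$, so its inverse is a valid link.

- The law $P''$ keeps $\eta_a$ and changes the density of $X$ given $A=1$ to $1+16\Delta(\mathbb 1\{x_1>7/8\}-\mathbb 1\{x_1<1/8\})$. Raising the threshold by $r$ lowers the disparity by $2\Delta$, and the change of density raises it by $2\Delta$. Thus $\tau^*=\tau+r\le t$.

By (17), all three targets satisfy Assumption 2. For either alternative, the fair Bayes classifier disagrees with that of $P$ in group $1$ on $\{1/4<x_1<1/4+\Delta\}$. The risks of any classifier under the two laws therefore sum to at least
$$
\int_0^\Delta\min\{\Psi(x),r-\Psi(x)\}\,dx\gtrsim r^{1+\gamma}. \tag{18}
$$

Suppose that two target laws are at total variation distance $v$ and have chi-squared divergence $v'$. By Pinsker's inequality, and by Lemma 12 applied to indicators one coordinate at a time, the laws of the transcript are within total variation distance
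$$
\min\big\{\sqrt{N_0v'},\ 2N_0v(\epsilon_0+\delta_0)\big\}. \tag{19}
$$
Recall that $N_0\delta_0\le1$.

For $P'$, we have $v\lesssim r^{1+\gamma}$ and $v'\lesssim r^{2+\gamma}$. Hence (19) is at most $1/2$ when $r=c(t\wedge r_{\rm cal})$.

For $P''$, we have $v\lesssim r^\gamma$ and $v'\lesssim r^{2\gamma}$. Hence (19) is at most $1/2$ when $r=c(t\wedge\rho^{1/\gamma})$.

Le Cam's two-point inequality and (18) give the lower bound $\{t\wedge(r_{\rm cal}+\rho^{1/\gamma})\}^{1+\gamma}$ under OP, and therefore also under PD.

### B.4 Completion of the proofs

Combining Sections B.2 and B.3 gives (6) and the lower bound in (5). Theorem 2 supplies the upper bounds, and (7) follows because $r_{\rm pool}\le r_{\rm pair}\le1$. This proves Theorem 3.

The construction for $r_{\rm pool}$ and both constructions in Section B.3 use identical sources. They therefore also give the lower bound in Proposition 5. ∎
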